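# PURE MARKOV EQUILIBRIA IN SYMMETRIC DYNAMIC POTENTIAL GAMES WITH SEVERAL SHARED STOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study discounted games in which identical players share a vector of stocks, and each receives a private concave utility plus a common reward. Pure stationary Markov Nash equilibria (MNE) are classical for one stock. Under a mild strictness condition on the utility, we prove that they exist in every dimension in three cases. The first needs no noise: the law of motion is any continuous open map, the utility belongs to a class that contains all strictly concave quadratics, and the average action is confined to a superlevel set of the utility. The other two have compact state sets. One allows any weakly continuous transition law, given an atomless reward shock and a continuous indirect utility. The other allows polyhedral constraints, given transition densities. In contrast, we construct a deterministic game with two stocks and box constraints that has no pure MNE. Finally, when observed reward shocks have a smooth density and the discount factor satisfies an explicit bound, an MNE is obtained from one contraction. For a class of heavy-tailed shocks, it solves one ordinary control problem.

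***Index Terms—*** Common resources, dynamic programming, equilibrium existence, network flow, potential games

## 1. INTRODUCTION

In many dynamic games, several players draw on the same stocks, such as relay batteries, fish populations or public capital. Each player enjoys its own action, while all of them live with the resulting state. The rewards then have a potential, and [1] proposed to find a Markov Nash equilibrium (MNE) by maximizing the discounted potential. That argument holds the other players' actions fixed, so it concerns open-loop play, as was later noted in [2]. Under feedback, a player who takes more today makes the others take less tomorrow, and the control solution is in general not an equilibrium [3]. Requiring an exact potential over feedback policies is restrictive: in a class of linear-quadratic games it forces identical costs [4]. This leaves two questions. Do these games have a pure MNE at all, and can it be found from a single problem?

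For identical players and *one* stock, existence was proved by Sundaram [5] and extended to random transitions in [6, 7]. These proofs rely on monotone policies on the real line. For several stocks there are explicit solutions of special models [8, 9], and results for supermodular games with smooth random transitions [10]. General existence theorems [11, 12] need transition densities that are norm-continuous in the actions, and they give mixed equilibria. With deterministic transitions, stationary equilibria can fail to exist [13].

Our first contribution is an existence theorem for identical players and any number of stocks (Theorem 1). Its main case is deterministic. The common reward is any bounded continuous function, the law of motion is any continuous open map, and the discount factor is arbitrary. The restrictions fall on the private utility and on the shape of the action constraint. We know of no earlier multidimensional result of this generality without noise. Two further cases use randomness, in the rewards or in the transitions, to cover other utilities and constraints. Theorem 2 shows that, without randomness, box constraints can destroy all pure MNE.

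Our second contribution recovers a single control problem (Theorem 3). For symmetric games with compact state sets and observed reward shocks that have a smooth density, the whole effect of feedback is an explicit signed reweighting of the shock law. This gives a contraction under a bound on the discount factor, and an ordinary control problem when the weight is nonnegative. Finally, we apply the results to symmetric variants of the network flow game of [1].

Several ideas come from earlier work. Our fixed-point equation is that of a present-biased decision maker [14], whose link with common-pool problems is known [15]. For norm-continuous densities, that equation is treated in [16]. Our exchange inequality is the two-point monotonicity of optimal transport [17]. Smoothing by payoff shocks goes back to [18], and Theorem 2 adapts the unattained-supremum mechanism of [19]. The integration by parts in Theorem 3 resembles one in [20]. Equivalent control problems for one state variable in continuous time appear in [21, 22].

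## 2. PROBLEM FORMULATION

There are $Q\ge2$ players. The state lies in a closed set $\mathcal X\subseteq\Re^S$, and each action lies in a compact convex set $\mathcal U\subset\Re^A$. At time $t$ the players observe the state $x_t$ and a shock $\sigma_t\in(0,\infty)^Q$. The shocks are integrable, identically distributed, and independent of the past and of $x_t$. They may be constant. The joint action must lie in $\mathcal C(x_t)\subseteq\mathcal U^Q$. Player $i$ receives

$$r^i(x,u,\sigma)=\sigma^i\Gamma(u^i)+h(x,u).\tag{1}$$

For a discount factor $0<\beta<1$, the game is

$$\mathcal G:\quad\text{each player } i \text{ maximizes }\ \mathbb E\sum_{t=0}^\infty\beta^t r^i(x_t,u_t,\sigma_t)\quad\text{s.t.}\quad u_t\in\mathcal C(x_t),\ \ x_{t+1}\sim p(\cdot|x_t,u_t).\tag{2}$$

The rewards have the separable form of [1, Cor. 1], with potential $J\triangleq\sum_j\sigma^j\Gamma(u^j)+h$.

**Definition 1.** *A pure MNE is a Borel policy $\pi(x,\sigma)\in\mathcal C(x)$ such that no player, from any initial $(x,\sigma)$, gains by a deviation that keeps the joint action feasible. Deviations may be randomized and history dependent.*

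**Assumption 1.** *The sets $\mathcal C(x)$ are nonempty and have a closed graph, $h$ is bounded and continuous, and $p$ is weakly continuous. All three are invariant under permutations of the players. The utility $\Gamma$ is continuous, and it is finite unless stated otherwise.*

Section 3 also uses the following structure. Let $a\triangleq\frac1Q\sum_i u^i$ be the average action, and let $y\triangleq x-Ma$ be the stock left after the players act, where $M$ is an $S\times A$ matrix of rank $S$.

**Assumption 2.** *All players have the same scalar shock $\sigma$. The constraints are $a\in K$ and $y\in\mathcal Y$, where $K\subseteq\mathcal U$ is compact and convex with nonempty interior, and $\mathcal Y$ is closed. Moreover, $h=h(y)$ is bounded and continuous on $\mathcal Y$, and $p=q(\cdot|y)$ is weakly continuous on $\mathcal Y$.*

**Assumption 3.** *$\Gamma$ is concave, and it is constant on every segment on which it is affine.*

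Assumption 3 holds for strictly concave utilities, and also for the square root of a sum of flows, which is the utility in [1].

## 3. EXISTENCE OF MARKOV NASH EQUILIBRIA

We first replace the $Q$ coupled problems by conditions on a single function.

**Lemma 1.** *Let $V$ be bounded and Borel, and put $W(x,u)\triangleq h(x,u)+\beta\int V\,dp(\cdot|x,u)$. A Borel policy $\pi$ is a pure MNE if, for all $x$, $\sigma$ and $i$,*

$$\pi(x,\sigma)\in\arg\max_{u\in\mathcal C(x)}\Big\{\sum_j\sigma^j\Gamma(u^j)+W(x,u)\Big\},\tag{3}$$

$$V(x)=\mathbb E_\sigma\big[\sigma^i\Gamma(\pi^i(x,\sigma))+W(x,\pi(x,\sigma))\big].\tag{4}$$

*Proof.* A change of $u^i$ alters $\sigma^i\Gamma(u^i)+W$ and the objective in (3) by the same amount. So $\pi^i$ maximizes the former against $\pi^{-i}$. By (4), any feasible deviation satisfies $\mathbb E[r^i_t+\beta V(x_{t+1})]\le\mathbb E V(x_t)$ for $t\ge1$, with equality under $\pi$. Multiply by $\beta^t$ and sum. The payoff is then at most $\mathbb E[\sigma_0^i\Gamma(u_0^i)+W(x_0,u_0)]$, with equality under $\pi$, and $\pi^i$ maximizes this bound. □

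Under Assumptions 2–3, concavity shows that the maximum in (3) can be sought among equal actions. For a bounded upper semicontinuous (u.s.c.) function $W$ on $\mathcal Y$, define

$$P_W(x,\sigma)\triangleq\max\{Q\sigma\Gamma(a)+W(x-Ma):\ a\in K,\ x-Ma\in\mathcal Y\}.\tag{5}$$

Among the maximizers, let $a_W(x,\sigma)$ be one with the smallest $\Gamma$. It can be chosen Borel by two applications of [23]: a Borel function that is u.s.c. on the nonempty compact sections of a Borel set has a Borel maximizer. Each player then obtains

$$v_W\triangleq\sigma\Gamma(a_W)+W(x-Ma_W)=P_W-(Q-1)\sigma\Gamma(a_W).\tag{6}$$

Put $V_W(x)\triangleq\mathbb E_\sigma v_W(x,\sigma)$. By Lemma 1, it suffices to solve

$$W=TW,\qquad (TW)(y)\triangleq h(y)+\beta\int V_W\,dq(\cdot|y).\tag{7}$$

Equation (7) describes one controller who overweights current utility by the factor $Q$. The difficulty is that $v_W$ jumps when the maximizer switches, so $T$ need be neither monotone nor continuous.

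**Theorem 1.** *Let Assumptions 1–3 hold. For any $Q$, $S$ and $\beta$, there is a pure MNE in which all players use the same policy, in each of the following cases.*

*(a) (No noise.) The shock is $\sigma\equiv1$, $\mathcal X=\mathcal Y=\Re^S$, and $x_{t+1}=f(y_t)$ with $f$ continuous and open. The utility is finite and concave on $\Re^A$, and $K=\{\Gamma\ge\gamma_0\}$ for some $\gamma_0<\max\Gamma$. For every $\gamma>\gamma_0$, the following set of supergradients is convex:*

$$D_\gamma\triangleq\bigcup\{\partial\Gamma(a):\Gamma(a)\ge\gamma\}.$$

*(b) (Reward noise.) The sets $\mathcal X,\mathcal Y$ are compact, and $\sigma$ is atomless with compact support in $(0,\infty)$. The utility may take the value $-\infty$. The indirect utility*

$$\hat\Gamma(x,y)\triangleq\sup\{\Gamma(a):a\in K,\ x-Ma=y\}$$

*is continuous from $\mathcal X\times\mathcal Y$ to $[-\infty,\infty)$, and for each $x$ it is finite for some $y$.*

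*(c) (Transition noise.) The sets $\mathcal X,\mathcal Y$ are compact, $\sigma\equiv1$, $K$ is a polytope, and each $q(\cdot|y)$ has a Lebesgue density.*

In (a), the sets $D_\gamma$ are always convex when $A=1$. In any dimension, they are dual-norm balls when $\Gamma(u)=-k(\|u-u_0\|)$ for a norm and an increasing strictly convex $k$. Up to a constant, this includes every strictly concave quadratic.

In (b), the shock may be arbitrarily concentrated and the transitions may be deterministic. An example is the fish war with $\Gamma(u)=\sum_k\log u_k$, $M=QI$, $K=\mathcal U=\mathcal Y=[0,B]^S$, and any continuous growth law with values in $\mathcal X=[\epsilon,B]^S$, $\epsilon>0$.

*Proof.* We begin with three tools. Put $\kappa\triangleq(Q-1)/Q$, and omit $\sigma$ when it equals 1.

*Shocks.* The function $P_W(x,\cdot)$ is convex, and $Q\Gamma(a)$ is a subgradient for every maximizer $a$. Hence, except at countably many $\sigma$,

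$$v_W=P_W-\kappa\sigma\,\partial_\sigma P_W.\tag{8}$$

If convex functions converge pointwise on an interval, their subgradients converge at every interior point where the limit is differentiable. So, for an atomless shock and uniformly bounded $v_W$, the expectation of (8) is continuous under pointwise convergence of $P_W(x,\cdot)$.

*Limits.* Every uniformly bounded sequence $W_n$ has a subsequence that hypo-converges to a bounded u.s.c. function $W$ [24, Th. 7.6]. This means that $\limsup W_n(y_n)\le W(y)$ whenever $y_n\to y$, and that each $y$ has a *recovery sequence* $y_n\to y$ with $W_n(y_n)\to W(y)$. For finite $\Gamma$, let $P^\circ(x)$ be the supremum in (5) for this $W$, restricted to $a\in\operatorname{int}K$.

Suppose that $x_n\to x$, $\sigma_n\to1$ and $a_{W_n}(x_n,\sigma_n)\to a$, possibly along a further subsequence. Then

$$P^\circ(x)\le\liminf P_{W_n}(x_n,\sigma_n)\le\limsup P_{W_n}(x_n,\sigma_n)\le Q\Gamma(a)+W(x-Ma).\tag{9}$$

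The last inequality follows from the definition of hypo-convergence. For the first, take a feasible $a'\in\operatorname{int}K$ and a recovery sequence $y_n\to x-Ma'$. Since $M$ is onto, there are $a_n'\to a'$ with $x_n-Ma_n'=y_n$. These actions are eventually feasible.

*Exchange.* Let $a$ be optimal for $W$ at $x$. Let $a'$ be feasible at $x+Md$ and at least as good there as $a+d$, and suppose that $a+d$ and $a'-d$ lie in $K$. The action $a+d$ at $x+Md$ leaves the same stock as $a$ at $x$. Likewise, $a'-d$ at $x$ leaves the same stock as $a'$ at $x+Md$. Adding the two comparisons cancels $W$ and gives

$$\Gamma(a)+\Gamma(a')\ge\Gamma(a+d)+\Gamma(a'-d).\tag{10}$$

**Case (a).** We solve a perturbed equation and show that its solutions converge to a solution of (7).

*Step 1: perturbation.* Let $\sigma$ be uniform on $[1,1+1/n]$. Let $\xi$ be independent of it, with a smooth density supported in the ball of radius $1/n$. Define

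$$(T_nW)(y)\triangleq h(y)+\beta\,\mathbb E\,v_W(f(y)+\xi,\sigma).$$

Since $|v_W|\le2\max_K|\Gamma|+\|W\|_\infty$, the map $T_n$ preserves a ball of bounded continuous functions whose radius is independent of $n$. Give this ball the topology of locally uniform convergence. The image of $T_n$ is equicontinuous because of the convolution. The map is continuous by (8) and dominated convergence. The Schauder–Tychonoff theorem gives $W_n=T_nW_n$.

Pass to a subsequence with hypo-limit $W$. From now on, $V_W$ refers to the unperturbed game.

*Step 2: upper bound.* We claim that $x_n\to x$ and $\sigma_n\to1$ imply

$$\limsup v_{W_n}(x_n,\sigma_n)\le V_W(x).\tag{11}$$

Take a subsequence that attains the upper limit and along which the chosen actions converge to some $a$. The left side is at most $\Gamma(a)+W(x-Ma)$, which is at most $P_W(x)-(Q-1)\Gamma(a)$. So it suffices to show that $\Gamma(a)\ge\Gamma(a^*)$, where $a^*\triangleq a_W(x)$.

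If $a^*$ lies on the boundary of $K$, this holds because $\Gamma(a^*)=\gamma_0$. Otherwise $P^\circ(x)=P_W(x)$, so $a$ is a maximizer by (9). The inequality then follows from the choice of $a^*$.

*Step 3: a direction that preserves the value.* Fix $x$ and a small $\eta>0$, and keep $a^*=a_W(x)$. We claim that there is a vector $d$ such that, for all small $t>0$,

$$\liminf v_{W_n}(x_n,\sigma_n)\ge V_W(x)-(Q-1)\eta\quad\text{whenever } x_n\to x+tMd,\ \sigma_n\to1.\tag{12}$$

If $a^*$ maximizes $\Gamma$, it is interior to $K$, and (6) and (9) give the claim with $d=0$.

Otherwise, take $\eta<\max\Gamma-\Gamma(a^*)$ and put $D\triangleq D_{\Gamma(a^*)+\eta/2}$. This set is compact and convex, and it contains 0. It is disjoint from $\partial\Gamma(a^*)$, because a common supergradient would make $\Gamma$ affine and nonconstant on a segment of $K$. Strict separation gives $d$ with

$$\min_{\lambda\in\partial\Gamma(a^*)}\lambda^\top d\ >\ \mu\triangleq\max_{\lambda\in D}\lambda^\top d\ \ge\ 0.$$

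The left side is the directional derivative of $\Gamma$ at $a^*$. Thus, for small $t>0$,

$$\Gamma(a^*+td)>\Gamma(a^*)+t\mu.\tag{13}$$

In particular, $a^*+td\in\operatorname{int}K$.

Now consider any $a$ with $\Gamma(a)\ge\Gamma(a^*)+\eta$. For small $t$, uniformly in $a$, we have $\Gamma(a-td)\ge\Gamma(a^*)+\eta/2$. So $a-td$ lies in $K$ and its supergradients lie in $D$. Hence

$$\Gamma(a-td)\ge\Gamma(a)-t\mu.\tag{14}$$

Let $x_n\to x+tMd$, and let $a$ be a limit point of the chosen actions. By (9), $a$ is at least as good at $x+tMd$ as the interior action $a^*+td$. If $\Gamma(a)\ge\Gamma(a^*)+\eta$, the sum of (13) and (14) contradicts (10). Therefore $\Gamma(a)<\Gamma(a^*)+\eta$. Also, (9) and (13) give $\liminf P_{W_n}(x_n,\sigma_n)\ge P_W(x)$. These two facts and (6) prove (12).

*Step 4: the limit equation.* Fix $y$. Apply (11) to $W_n=T_nW_n$ along a recovery sequence for $y$. This gives $W(y)\le h(y)+\beta V_W(f(y))$.

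For the converse, apply Step 3 at $x=f(y)$. Since $f$ is open, there are points $y_t\to y$, as $t\downarrow0$, with $f(y_t)=x+tMd$. By (12),

$$W(y_t)\ge\limsup_n W_n(y_t)\ge h(y_t)+\beta V_W(x)-\beta(Q-1)\eta.$$

Let $t\downarrow0$, use that $W$ is u.s.c., and then let $\eta\downarrow0$. This proves (7).

**Case (b).** The function $\max_y\hat\Gamma(x,y)$ is finite and continuous, hence bounded. So $|P_W|\le C+\|W\|_\infty$ for a constant $C$. Since $v_W=P_W/Q+\kappa W(x-Ma_W)$, the same bound holds for $|v_W|$. Therefore $T$ preserves a sufficiently large sup-norm bound.

For continuous $W$ within this bound, we may truncate $\hat\Gamma$ from below, at a level independent of $W$, without changing $P_W$. The truncated function is uniformly continuous. So the functions $P_W$ are equicontinuous on $\mathcal X\times I$, where $I\subset(0,\infty)$ is a compact interval that contains the shocks.

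Any sequence $P_{W_n}$ thus has a uniformly convergent subsequence. By (8), along it there is a function $V$ with $V_{W_n}(x_n)\to V(x)$ whenever $x_n\to x$. On a compact set, this implies that $V$ is continuous and that the convergence is uniform. If $W_n\to W$ uniformly, then $V=V_W$. Hence $T$ is a continuous compact self-map of a ball in $C(\mathcal Y)$, and Schauder's theorem solves (7).

**Case (c).** Let $W$ be the hypo-limit of a bounded sequence of continuous functions $W_n$. We first show that two kinds of states form Lebesgue-null sets. Call a *cell* the intersection of a face of $K$ (possibly $K$ itself) with a closed ball of rational center and radius. There are countably many cells. Let $P^N$ be the maximum in (5) restricted to the cell $N$. It is u.s.c., and $P^\circ$ is lower semicontinuous because $M$ is onto. So the sets below are Borel.

*States with maximizers $a_0,a_0'$ of different utility.* Put $d\triangleq a_0'-a_0$. Then $Md\ne0$, since maximizers that leave the same stock have the same utility. Take small cells $N\ni a_0$ and $N'\ni a_0'$, in the faces that contain these points in their relative interiors. For $a\in N$ we have

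$$a+d/2=\tfrac12(2a-a_0)+\tfrac12a_0'\in K,$$

and likewise $a'-d/2\in K$ for $a'\in N'$. By Assumption 3 and continuity, we can shrink the cells so that

$$\Gamma(a+td)+\Gamma(a'-td)>\Gamma(a)+\Gamma(a')\qquad(a\in N,\ a'\in N')$$

for $t=1/2$. Concavity extends this to $0<t\le1/2$. By (10), the set $\{P^N=P^{N'}=P_W\}$ cannot contain both $x$ and $x+tMd$ for such $t$. It therefore meets each line parallel to $Md$ in a countable set, and it is null by Fubini's theorem. Countably many such sets cover all states of this kind.

*States with $P^\circ(x)<P_W(x)$.* Take rationals $P^\circ(x)<r<r'<P_W(x)$ and a maximizer $a_0$. Choose $d$ with $Md\ne0$ and a cell $N\ni a_0$ with $N+d\subset\operatorname{int}K$. If $P^N(z)>r'$, the action $a+td$ at $z+tMd$ reproduces the stock left by the best $a\in N$ at $z$. By uniform continuity of $\Gamma$, this gives $P^\circ(z+tMd)>r$ for all small $t>0$, uniformly in $z$. So $\{P^\circ<r,\ P^N>r'\}$ is null, as before. Countably many such sets cover all states of this kind.

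At every remaining state $x$, (6) and (9) give $V_{W_n}(x_n)\to V_W(x)$ whenever $x_n\to x$. We now use the extended mapping theorem [25, Th. 5.5]. It gives $\int F_n\,dq_n\to\int F\,dq$ if $q_n\to q$ weakly, the Borel functions $F_n$ are uniformly bounded, and $F_n(x_n)\to F(x)$ for $q$-almost every $x$ and all $x_n\to x$.

Consequently, $TW_n(y_n)\to TW(y)$ whenever $y_n\to y$. So $TW$ is continuous and $TW_n\to TW$ uniformly. Every bounded sequence has a hypo-convergent subsequence, and uniform convergence of continuous functions implies hypo-convergence. Hence $T$ is compact and continuous on an invariant ball of $C(\mathcal Y)$. Schauder's theorem completes the proof. □

The next result shows that neither the condition on $K$ in (a) nor the density condition in (c) can simply be dropped.

**Theorem 2.** *There is a deterministic game that satisfies Assumptions 1–3 and has no pure MNE, symmetric or not. It has two players, two stocks and $\beta=1/2$. The set $K=\mathcal U$ is a rectangle, on which $\Gamma$ is an increasing, strictly concave quadratic. Either $\mathcal X$ and $\mathcal Y$ can be taken compact, or the law of motion can be taken to be a homeomorphism of $\Re^2$.*

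*Proof.* Write $u=(e,z)\in\mathcal U\triangleq[-1,1]\times[0,1]$. Let $y=x-u^1-u^2$, $c\triangleq(100,7)$ and $\Gamma(u)\triangleq c^\top u-|u|^2$. We use four zones, placed far apart in the plane, each with its own origin. Zone $k$ has states $X_k$ and remaining stocks $Y_k\triangleq X_k-2\mathcal U$.

| Zone | $X_k$ | $f(y)$ on $Y_k$ |
|---|---|---|
| 1 | $\{0\}\times[5,26]$ | $(1/4+y_1/40,\ y_2/20)\in X_2$ |
| 2 | $[-1,1]\times[0,2]$ | $(y_1,\ s(y))\in X_3$ |
| 3 | $[-3,3]\times[-602,2]$ | a scaling and translation into $X_4$ |
| 4 | $[-1,1]^2$ | a scaling and translation into a disjoint part of $X_4$ |

Here $s(y)\triangleq y_2-200|y_1|$. Put $h=0$ on $Y_4$. In the other zones put $h(y)=c^\top y+w(y)$, with a continuous $w$ given below. There, player $i$, facing player $j$, receives

$$c^\top x-c^\top u^j-|u^i|^2+w(y).\tag{15}$$

The unions of the zones give the compact version. The four maps are orientation-preserving piecewise linear embeddings of disjoint rectangles with disjoint images, so they extend to a homeomorphism of the plane. The function $h$ has a bounded continuous extension. Play that starts in the zones never leaves them, so one argument covers both versions.

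Suppose that a pure MNE exists, with values $V^i$. At every state, no one-step deviation is profitable.

*Zone 4.* Each player can secure $\max\Gamma$ in every period, so $V^i=2\Gamma(1,1)$.

*Zone 3.* Put $w(y)\triangleq2y_2^2$. Then $e^i=0$, and the payoff is strictly convex in $z^i$, so $z^i\in\{0,1\}$. The advantage of 0 over 1 is $4(x_2-z^j)-1$. Hence either both players choose 0 and $x_2\ge1/4$, or both choose 1 and $x_2\le5/4$. In the second event, both values equal

$$V_0(x)\triangleq c^\top x+2x_2^2-8x_2+\Gamma(1,1).$$

In the first, they equal $V_0(x)+8x_2$.

*Zone 2.* Let $G$ be the set of $y\in Y_2$ for which both players choose 0 at $f(y)$. Then $\{s>5/4\}\subseteq G\subseteq\{s\ge1/4\}$. Put $b(y)\triangleq(4-y_2)/8\in[1/4,3/4]$ and

$$w(y)\triangleq\min\{0,\,b(y)-4s(y)\}-V_0(f(y))/2.$$

Player $i$ maximizes $Z(y)-|u^i|^2$, where $Z\triangleq w+V^i\circ f/2$. We have $Z=b$ on $G$ and $Z\le0$ off $G$. With $\epsilon\triangleq0.01$, every point with $|y_1|\ge\epsilon$ is off $G$ and has $Z=0$.

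One of the actions $(\pm\epsilon,0)$ secures $-\epsilon^2$. So in equilibrium $|u^i|<1$, and $|u^i|\le\epsilon$ if the outcome is off $G$.

Let $m\triangleq\inf_G y_2\in[1/4,5/4]$. We claim that this infimum is attained. Suppose not, and take $y^\circ$ in the closure of $G$ with $y_2^\circ=m$. Consider the state $(y_1^\circ,m+\delta)$ with $\delta\triangleq0.05$, and label the players so that $|e^i|\ge|e^j|$. The action $\hat u\triangleq(-e^j,\delta-z^j)$ of player $i$ leads to $y^\circ$.

- If the equilibrium outcome is off $G$, then $|\hat u|^2\le\epsilon^2+\delta^2<b(y^\circ)$, while the current objective is at most 0.
- If the outcome is $y\in G$, put $t\triangleq y_2-m>0$. Then $\delta-z^j=z^i+t$. So $|\hat u|^2-|u^i|^2\le2\delta t<t/8=b(y^\circ)-b(y)$.

In both cases $\hat u$ is interior to $\mathcal U$. Nearby actions reach points of $G$ and are profitable, which proves the claim. We may thus take $y^\circ\in G$.

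Now let $x_1\in[0.2,0.3]$ and $|x_2-m|\le0.1$. If the outcome is off $G$, each player can secure 0 by playing $u^i=0$, so $u^1=u^2=0$. For $x_2<m$, the set $G$ cannot be reached, and therefore

$$V^1(x)=V^2(x)=c^\top x\qquad(x_2<m).\tag{16}$$

For $x_2\ge m$, a player facing $u^j=0$ can reach $y^\circ$ at a cost of at most $0.31^2+0.1^2<1/4$. So the outcome lies in $G$, and $e^1+e^2\ge0.19$. By (15),

$$\min_i V^i(x)\le c^\top x-9.5+0.75<c^\top x-8\qquad(x_2\ge m).\tag{17}$$

*Zone 1.* Put $w(y)\triangleq-c^\top f(y)/2$, and consider the state $(0,20m+1/2)$. All its successors lie in the range just studied. If $z^1+z^2>1/2$, then (16) applies, and a player with $z^i>0$ gains by lowering $z^i$ slightly. If $z^1+z^2\le1/2$, then by (17) some player's objective $w+V^i\circ f/2-|u^i|^2$ is below $-4$. That player obtains $-1$ by playing $(0,1)$. Every joint action thus admits a profitable deviation, a contradiction. □

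## 4. LEARNING THROUGH A SINGLE BELLMAN EQUATION

Theorem 1 does not provide an algorithm. We now show that sufficiently dispersed reward shocks provide one. Assumptions 2–3 are not needed, so the dynamics and constraints may depend on the individual actions.

**Assumption 4.** *$\mathcal X$ is compact and $\mathcal C(\cdot)$ is continuous. The shock vector has a positive, permutation-invariant $C^1$ density $\rho$ on $(0,\infty)^Q$. The weight*

$$\omega(\sigma)\triangleq Q+\kappa\,\sigma^\top\nabla\log\rho(\sigma)\tag{18}$$

*satisfies $\mathbb E[(1+|\sigma|)(1+|\omega|)]<\infty$.*

Put $\Lambda\triangleq\mathbb E|\omega|$. Let $W(x,u)$ be continuous and permutation invariant on the graph of $\mathcal C$, and let $P_W(x,\sigma)$ now denote the maximum in (3). Choose a Borel maximizer $\pi_W$ for $\sigma^1>\dots>\sigma^Q$, and extend it by permuting the players. Where shocks tie, use any Borel maximizer. Define

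$$(TW)(x,u)\triangleq h(x,u)+\beta\int\mathbb E_\sigma\big[\omega(\sigma)P_W(x',\sigma)\big]\,p(dx'|x,u).\tag{19}$$

**Theorem 3.** *Let Assumptions 1 and 4 hold. If $\beta\Lambda<1$, then $T$ is a contraction, and its fixed point $W$ gives a pure MNE $\pi_W$. If $\omega\ge0$, this holds for every $\beta<1$, and $\pi_W$ solves the ordinary control problem*

$$\mathcal P:\quad\text{maximize }\ \mathbb E\sum_{t=0}^\infty\beta^tJ(x_t,u_t,\sigma_t),\tag{20}$$

*with the dynamics and constraints of (2), and with the shocks $\sigma_1,\sigma_2,\dots$ drawn from the density $\omega\rho$.*

*Proof.* Fix $x$ and put $F\triangleq P_W(x,\cdot)$. This function is convex and Lipschitz. Wherever it is differentiable, $\sigma^\top\nabla F=\sum_j\sigma^j\Gamma(\pi_W^j)$. By symmetry, the right side of (4) is the same for all players. Averaging over the players shows that it equals $\mathbb E[F-\kappa\sigma^\top\nabla F]$.

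On almost every ray, with radial coordinate $\tau$, integration by parts gives

$$\int_0^\infty F'\rho\,\tau^Q\,d\tau=-\int_0^\infty F\,(\rho\tau^Q)'\,d\tau.$$

Indeed, $F\rho\tau^Q$ has an integrable derivative, so it has limits at 0 and $\infty$. Both limits vanish because $F\rho\tau^{Q-1}$ is integrable. Integrating over rays and using $1+\kappa Q=Q$, we obtain

$$\mathbb E[F-\kappa\sigma^\top\nabla F]=\mathbb E[\omega F].\tag{21}$$

So a fixed point of (19) satisfies the conditions of Lemma 1.

The operator preserves symmetry. It preserves continuity by Berge's maximum theorem and dominated convergence. Since $|P_W-P_{W'}|\le\|W-W'\|_\infty$, it is Lipschitz with constant $\beta\Lambda$, and Banach's theorem applies.

Finally, (21) with $F\equiv1$ gives $\mathbb E\omega=1$. If $\omega\ge0$, then $\omega\rho$ is a probability density and $\Lambda=1$. In that case $W=TW$ is the Bellman equation of (20), and its greedy policy $\pi_W$ is optimal. □

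For example, take the multivariate Pareto density $\rho\propto(1+\sum_i\sigma^i)^{-Q-\zeta}$ with $1<\zeta\le Q/(Q-1)$. Then $\omega\ge1-\kappa\zeta\ge0$. For these shocks, the method of [1] gives a feedback equilibrium once the shock law is replaced by $\omega\rho$.

A learner who knows $\Gamma$ and the constraints needs neither $p$ nor $\rho$ to sample $T$. After playing $u$ at $x$, it observes $(x',\sigma')$ and computes $u'=\pi_W(x',\sigma')$. By (21),

$$h(x,u)+\beta\Big[\frac1Q\sum_i\sigma'^i\,\Gamma(u'^i)+W(x',u')\Big]\tag{22}$$

is an unbiased sample of $TW(x,u)$. Thus actions are chosen with the *sum* of the private utilities, and values are updated with their *average*. Errors in fitting these targets remain controlled.

**Corollary 1.** *Let Assumptions 1 and 4 hold, with $\beta\Lambda<1$. Let continuous permutation-invariant functions $W_n$ satisfy $\|W_{n+1}-TW_n\|_\infty\le\delta$. Then the largest gain $\varepsilon_n$ from a unilateral deviation against $\pi_{W_n}$ satisfies*

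$$\limsup_n\varepsilon_n\le\frac{4\delta}{(1-\beta)(1-\beta\Lambda)}.$$

*Proof.* The residuals $R_n\triangleq\|W_n-TW_n\|_\infty$ satisfy $R_{n+1}\le\delta+\beta\Lambda(R_n+\delta)$. Hence $\limsup R_n\le2\delta/(1-\beta\Lambda)$. By Theorem 3, $\pi_{W_n}$ is an exact MNE for the common reward $h+W_n-TW_n$. This replacement changes every payoff by at most $R_n/(1-\beta)$, so $\varepsilon_n\le2R_n/(1-\beta)$. □

## 5. APPLICATION EXAMPLE: NETWORK FLOW

In the game of [1, Sec. 5], the state is the vector of relay battery levels, and $u^{i\ell}\ge0$ is the flow of user $i$ on path $\ell$. The rewards are given by

$$\Gamma(u^i)=\alpha\Big(\sum_\ell u^{i\ell}\Big)^{1/2},\qquad h=(1-\alpha)\sum_k x^k.$$

Flows obey linear capacity constraints. They drain the batteries with independent factors, uniform on $[0,\bar\nu]$, and no battery may become negative. Suppose that the network treats the users symmetrically. We consider two variants.

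First, let each user's throughput utility be multiplied in every period by an independent exponential shock of mean one, which all users observe before acting. The feasible sets are polytopes whose right-hand sides are affine in $x$, so they vary continuously. The transitions are weakly continuous, although they have no density when a relay is idle. Thus Assumptions 1 and 4 hold, and $\omega=Q-\kappa\sum_i\sigma^i$. For two users,

$$\Lambda=1+\mathbb E(\sigma^1+\sigma^2-4)^+=1+6e^{-4}<1.11.$$

At the discount factor $\beta=0.9$ used in [1], we get $\beta\Lambda<0.999$. So, for any number of relays, iterating (19) converges to a fixed point whose greedy policy is a pure MNE.

Second, remove the reward shocks and fix the depletion factors, with a depletion matrix of rank $S$ and positive link capacities. Let the batteries leak and harvest energy, so that $x_{t+1}=\lambda y_t+\theta_t$. Here $0<\lambda<1$, and the i.i.d. vectors $\theta_t$ have a density on $[0,(1-\lambda)B]^S$. The expected battery reward can be credited one period earlier as a function of $y_t$, which changes payoffs only by a term in $x_0$. Theorem 1(c), with $\mathcal X=\mathcal Y=[0,B]^S$, then gives a pure MNE for any number of users and every discount factor.

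## 6. CONCLUSIONS

For identical players, a stage potential reduces the search for a feedback equilibrium to one equation. We solved this equation in any dimension in three settings, one of them fully deterministic. We also showed that a deterministic game with two stocks and box constraints can have no pure MNE. With smooth observed reward shocks and $\beta\Lambda<1$, the equation is a contraction, and for nonnegative weights it is the Bellman equation of a single control problem.

All the positive results use symmetry. Case (a) does not cover general sign constraints on the actions, and case (c) excludes probability mass at empty or full batteries. In particular, we have not settled existence for the network game of [1] in its original form, which has neither observed reward shocks nor recharge.
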